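# The Limits of Delayed Gradient Methods for Min-Max Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adibi, Mitra, and Hassani proved that Extra-Gradient (EG) and Gradient Descent-Ascent (GDA), with delays of at most $\tau_{\max}$, reach a duality gap of $O(\sqrt{\tau_{\max}/T})$ on smooth convex-concave problems. They asked whether EG really loses its $O(1/T)$ rate. Oracle lower bounds cannot decide this, because other methods attain $O(\tau_{\max}/T)$. We prove that the loss is real, for every rule for choosing nonnegative step-sizes and every output rule. Our main result is a more general obstruction: in unconstrained min-max optimization, a method that moves only by nonnegative combinations of past descent-ascent directions is at most a constant factor faster than GDA. Such a method needs $\Omega(\kappa^2\log(1/\epsilon))$ sequential steps on strongly convex-strongly concave problems with condition number $\kappa$, and $\Omega(1/\epsilon^2)$ on convex-concave problems. These bounds are tight for every delay sequence. They allow adaptive step-sizes, unbounded and reordered delays, and arbitrary nonnegative momentum, and they extend to delayed EG.

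## I. Introduction

For smooth convex-concave problems, EG [2] converges at the rate $O(1/T)$ [3], while GDA has the rate $O(1/\sqrt T)$ [4]. Adibi, Mitra, and Hassani [1] studied the delayed versions of these algorithms, called DEG and DGDA. They observed that a unit delay can make EG diverge, and they proved the rate $O(\sqrt{\tau_{\max}/T})$ for both algorithms. For strongly convex-strongly concave (SC-SC) functions, they showed that $O(\tau_{\max}^3\log(1/\epsilon))$ iterations of DGDA suffice. They suggested that delayed EG behaves like GDA, and left open whether its slower rate is an artifact of their proof.

Later work has produced faster guarantees. A linear dependence on $\tau_{\max}$ was obtained for strongly monotone stochastic approximation in [5], and optimistic methods were adapted to delays in [7], [8]. Censor and Shehu [6] showed that the optimal rate for monotone variational inequalities with a fixed delay $\tau$ is $\Theta(\tau/T)$. The delayed oracle therefore does not itself force the slow rate.

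The closest lower bounds for particular algorithms concern undelayed methods. Simultaneous GDA needs order $\kappa^2$ iterations [9]. With constant parameters, the best momentum is negative and gives order $\kappa^{3/2}$ locally [10]. The iterates of GDA cannot converge on bilinear problems without negative step-sizes [11]. Conversely, negative step-sizes [11], or negative momentum with alternation [12], attain order $\kappa$. These results leave room for acceleration by *positive* steps along old gradients. In a rotating vector field, an old gradient can point against the current one and act as a negative step. We show that this cannot help in the worst case.

### A. Summary of Main Results

Our bounds are stated in terms of the *depth* $N$ of a run, the length of its longest chain of dependent updates. A constant delay $\tau$ gives $N=\lceil T/(\tau+1)\rceil$.

- In Section III, we consider gradients that arrive in order. For every such delay sequence, the best contraction factor of DGDA over all nonnegative step-sizes is exactly $(1-\kappa^{-2})^{N/2}$ (Theorem 1).

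- Section IV contains the main result. We construct one quadratic on which *no* choice of delays and nonnegative step-sizes contracts the distance to the solution below the factor $e^{-CN/\kappa^2}$ (Theorem 2). This covers DGDA, DEG with a common delay of at least one step, and all methods whose increments are nonnegative combinations of past directions.

- In Section V, we prove an $\Omega(1/\sqrt N)$ bound on the duality gap for arbitrary output rules (Theorem 3). It follows that the rate $\sqrt{\tau_{\max}/T}$ is tight under the hypotheses of both convex-concave theorems of [1], which answers the question raised there.

**Table I.** Complexity of reaching accuracy $\epsilon$ with the best nonnegative step-sizes, for large $\kappa$. The first three rows count iterations under worst-case delays. The last two count depth and hold for every delay sequence.

| Functions | Algorithm | Bound in [1] | Tight bound |
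|---|---|---|---|
| Convex-concave, bounded domain | DEG | $O(\tau_{\max}/\epsilon^2)$ | $\Theta(\tau_{\max}/\epsilon^2)$ |
| Convex-concave, bounded gradients | DGDA | $O(\tau_{\max}/\epsilon^2)$ | $\Theta(\tau_{\max}/\epsilon^2)$ |
| SC-SC | DGDA | $O_{L,\mu}(\tau_{\max}^3\log\frac1\epsilon)$ | $\Theta(\tau_{\max}\kappa^2\log\frac1\epsilon)$ |
| Convex-concave | Forward runs (Section II) | none | $\Theta(1/\epsilon^2)$ |
| SC-SC | Forward runs | none | $\Theta(\kappa^2\log\frac1\epsilon)$ |

## II. Problem Setting

**The min-max setup.** Let $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ be differentiable, convex in $x$, and concave in $y$. Write $z=[x;y]$ and $\Phi(z)=[\nabla_xf;-\nabla_yf]$, and let $z^*$ denote a saddle point.

**Assumption 1.** *The operator $\Phi$ is $L$-Lipschitz.*

**Assumption 2.** *The function $f$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$.*

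Assumption 1 is the smoothness assumption of [1], up to a factor of two. We set $\kappa=L/\mu$. Without Assumption 2, we use the set $\mathcal Z_R=\{\|x\|\le R,\ \|y\|\le R\}$ and the duality gap
$$\mathrm{Gap}_f(x,y)=\max_{\|y'\|\le R}f(x,y')-\min_{\|x'\|\le R}f(x',y).$$

**The delay model.** We allow the step-sizes in the algorithms of [1] to vary. For $k=1,\dots,T$, the updates are
$$\text{DGDA:}\quad z_{k+1}=\Pi\big(z_k-\alpha_k\Phi(z_{k-\tau_k})\big),$$
$$\text{DEG:}\quad \hat z_k=\Pi\big(z_k-\alpha_k\Phi(z_{k-\tau_k})\big),\qquad z_{k+1}=\Pi\big(z_k-\alpha_k\Phi(\hat z_{k-\hat\tau_k})\big).$$
Here $\Pi$ is the identity or the projection onto $\mathcal Z_R$, and $z_j=\hat z_j=z_1$ for $j\le0$.

The *read index* of step $k$ is $m_k=\max\{1,k-\tau_k\}$ for DGDA and $m_k=\max\{1,k-\hat\tau_k\}$ for DEG. Delays are *in order* if $m_k$ is nondecreasing. A *chain* is a sequence of steps $k_1<k_2<\cdots$ with $m_{k_{l+1}}>k_l$. The *depth* is the largest length of a chain, as in the graph oracle model of [15]. Delays bounded by $\tau_{\max}$ give depth at least $\lceil T/(\tau_{\max}+1)\rceil$, with equality for the constant delay $\tau_{\max}$.

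**Forward runs.** A *forward run* is an unconstrained run with all $\alpha_k\ge0$ of either

- DGDA, with arbitrary delays $\tau_k\ge0$; or
- DEG, with arbitrary delays $\tau_k\ge\hat\tau_k\ge1$.

The first case contains every method of the form
$$z_{k+1}=z_k-\sum_{j\le k}h_{kj}\Phi(z_j),\qquad h_{kj}\ge0. \tag{1}$$
Indeed, split each iteration into single-gradient steps. A chain uses at most one step from each iteration, so $T$ iterations have depth at most $T$. Unrolling the momentum term shows that (1) includes the heavy-ball method and the query points of Nesterov's method, with any nonnegative time-varying parameters.

The following standard guarantees are our benchmark.

**Lemma 1.** *Fix delays of depth $N$ for DGDA, or for DEG with $\hat\tau_k\ge1$, and let Assumption 1 hold. Suitable nonnegative step-sizes give the following.*

1. *Under Assumption 2, $\|z_{T+1}-z^*\|\le(1-\kappa^{-2})^{N/2}\|z_1-z^*\|$.*
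2. *If $\mathcal Z_R$ contains $z_1$ and a zero of $\Phi$, then an average of the iterates has gap at most $15LR^2/\sqrt N$.*

*Proof.* Use the step-size $\alpha$ on a longest chain and zero elsewhere. Both algorithms then perform $N$ steps of undelayed GDA.

For the first claim, take $\alpha=\mu/L^2$. Each step multiplies the squared distance to $z^*$ by at most $1-2\alpha\mu+\alpha^2L^2=1-\kappa^{-2}$.

For the second, take $\alpha=1/(L\sqrt N)$. Each step multiplies the squared distance to the zero by at most $1+1/N$, so $\|\Phi(z_k)\|^2\le8eL^2R^2$. For $z\in\mathcal Z_R$, sum the inequality
$$2\alpha\langle\Phi(z_k),z_k-z\rangle\le\|z_k-z\|^2-\|z_{k+1}-z\|^2+\alpha^2\|\Phi(z_k)\|^2$$
over the chain. By convexity-concavity, the average of these $z_k$ has gap at most $4(1+e)LR^2/\sqrt N$. ∎

### A. The Roles of Order and Sign

For $\mu,\omega>0$ and $x,y\in\mathbb R^2\cong\mathbb C$, consider
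$$f(x,y)=\tfrac\mu2\|x\|^2+\omega\langle x,y\rangle-\tfrac\mu2\|y\|^2. \tag{2}$$
On the plane $y=-\mathrm ix$, the operator $-\Phi$ is multiplication by $s=-\mu+\mathrm i\omega=|s|e^{\mathrm i\theta}$, where $\theta\in(\pi/2,\pi)$. The projection onto $\mathcal Z_R$ preserves this plane and acts radially on it.

*Reordering can solve (2) in four steps.* Start on this plane and run unconstrained DGDA with delays $(0,0,2,1)$ and step-sizes $(a,a,b,a)$. Then $x_5=((1+as)^3+bs)x_1$. As $a$ increases from zero, $\arg(1+as)$ covers $[0,\theta)$, so some $a>0$ gives $3\arg(1+as)=\theta+\pi$. A suitable $b>0$ then gives $z_5=0$, however large $\kappa$ is. Thus the usual hard instance for GDA cannot give a bound for all forward runs.

*Negative steps restore the fast rate.* Run unconstrained DGDA with a constant delay $\tau\ge1$. In each period of $2\tau+2$ steps, use the step-sizes $\alpha,-\alpha,\alpha$ at positions $1,2,\tau+2$, and zero elsewhere. A period maps $z$ to $z-\alpha\Phi(z-\alpha\Phi(z))$, which is an exact EG step. The sign restriction in our lower bounds is therefore necessary.

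## III. Analysis of In-Order Delays for Strongly Convex-Strongly Concave Functions

When gradients arrive in order, the iterate on (2) never turns past the direction in which it is being pushed. This limits its progress toward the origin.

**Lemma 2.** *Run DGDA on (2), with or without projection, from $|x_1|=R$ and $y_1=-\mathrm ix_1$. Suppose that $\alpha_k\ge0$ and that the delays are in order with depth at most $N$. Then $|x_k|\ge R(1+\mu^2/\omega^2)^{-N/2}$ for all $k$.*

*Proof.* The update is $x_{k+1}=\Pi(x_k+\alpha_ksx_{m_k})$. We claim that the iterates are nonzero and have real arguments satisfying
$$\phi_1\le\dots\le\phi_k\le\phi_{m_k}+\theta.$$
This holds for $k=1$. If it holds for $k$, the direction $sx_{m_k}$ has argument $\phi_{m_k}+\theta\in[\phi_k,\phi_k+\theta]$. Since $\theta<\pi$, the point $x_{k+1}$ is nonzero and has an argument in $[\phi_k,\phi_{m_k}+\theta]$. The claim follows because $m_{k+1}\ge m_k$.

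Divide the steps into epochs. The first starts at $k_1=1$, and $k_{l+1}$ is the first step whose read index exceeds $k_l$. These starting steps form a chain, so there are at most $N$ epochs.

Let $j\le k$ be steps in epoch $l$. Then $m_k\le k_l\le j$, so the direction of step $k$ has argument in $[\phi_j,\phi_j+\theta]$. It therefore has a nonnegative inner product with the unit vector $e^{\mathrm i(\phi_j+\theta-\pi/2)}$. The inner product of $x_j$ with this vector is $|x_j|\sin\theta$. Hence $|x_{k+1}|\ge|x_j|\sin\theta$, provided no projection is active in steps $j,\dots,k$.

An active projection produces an iterate of modulus $R\ge|x_{k_l}|$, from which we can restart this estimate. Every iterate produced in epoch $l$ thus has modulus at least $|x_{k_l}|\sin\theta$. Finally, $\sin\theta=(1+\mu^2/\omega^2)^{-1/2}$. ∎

**Theorem 1.** *Let $0<\mu<L$, and fix any in-order delay sequence of depth $N$. Under Assumptions 1 and 2, the smallest worst-case value of $\|z_{T+1}-z^*\|/\|z_1-z^*\|$ attainable by DGDA with nonnegative step-sizes is*
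$$(1-\kappa^{-2})^{N/2}.$$
*This holds with or without projection, even if the step-sizes depend on $f$ and $z_1$.*

*Proof.* Combine Lemma 1 with Lemma 2 for $\omega=\sqrt{L^2-\mu^2}$. ∎

**Discussion.** Under worst-case delays, DGDA has complexity $\Theta(\tau_{\max}\kappa^2\log(1/\epsilon))$. The cubic dependence on $\tau_{\max}$ in [1, Theorem 3] can therefore be reduced to a linear one, and no further. By Section II-A, the proof cannot extend to reordered delays.

## IV. Analysis of Arbitrary Delays for Strongly Convex-Strongly Concave Functions

As in [13], [14], we describe a run on a quadratic by polynomials in an eigenvalue $s$ of $-\Phi$. A forward run produces the recursion
$$P_1=1,\qquad \hat P_k=P_k+\alpha_ksP_{j_k},\qquad P_{k+1}=P_k+\alpha_ks\tilde P_k. \tag{3}$$
Here $\alpha_k\ge0$ and $1\le j_k\le m_k\le k$. At each step, either $\tilde P_k=P_{m_k}$, or $\tilde P_k=\hat P_{m_k}$ and $m_k<k$. For DGDA, we set $j_k=m_k$, and $\hat P_k$ is never read.

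Let $\mathcal P_N$ contain all polynomials $P_{T+1}$, $T\ge0$, generated by (3) with depth at most $N$. It also contains the midpoint polynomials, since replacing $m_k$ by $j_k$ cannot increase the depth. It is invariant under positive rescaling of $s$.

Let $\mathcal U_N$ be the set of finite convex combinations of the functions $\log|P|$, $P\in\mathcal P_N$. These polynomials have nonnegative coefficients and constant term one. Hence every $u\in\mathcal U_N$ is subharmonic on $\mathbb C$, harmonic near $[0,\infty)$, and nondecreasing on $[0,\infty)$. It also satisfies $u(0)=0$ and $u(\bar s)=u(s)\le u(|s|)$. For $a>0$, define
$$g(a)=\frac{u(a)}a,\qquad J(a)=-g'(a)=\frac{u(a)-au'(a)}{a^2}.$$
Both functions extend smoothly to $a=0$.

**Key Insight and Outline of Analysis.** For DGDA, $P_{T+1}$ is a weighted independence polynomial of the intersection graph of the intervals $[m_k,k]$. In-order delays give claw-free graphs, the setting of the real-rootedness theorem of [16]. Reordering creates complex roots, which we do not try to locate. Instead, we study the run at *positive* $s$, where nothing cancels. There, the staleness of the gradients forces $J$ to be large (Lemmas 3 and 4). A boundary integral converts this into growth on the imaginary axis (Lemma 5), which limits the contraction at nearby eigenvalues (Lemma 6). A minimax argument then yields one instance for all runs.

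Fix a recursion (3) and $a>0$, and take $u=\log|P_{T+1}|$. Define
$$\delta_k=\log\frac{P_{k+1}(a)}{P_k(a)},\quad p_k=1-e^{-\delta_k},\quad \hat p_k=1-\frac{P_k(a)}{\hat P_k(a)},\quad d_k=\sum_{l=m_k}^{k-1}\delta_l.$$
Since $P_{j_k}(a)\le P_{m_k}(a)\le\tilde P_k(a)$, we have $0\le\hat p_k\le p_k\le\delta_k$. We also have $p_k^2/2\le\delta_k-p_k$. We measure the total staleness by
$$\Lambda=\sum_{k=1}^T\big(\delta_k-p_k+p_k\min\{1,d_k\}\big).$$

**Lemma 3.** *We have $\Lambda\le8a^2J(a)$. Moreover, every $P\in\mathcal P_N$ has degree at most $2N$.*

*Proof.* Consider a random walk on the symbols $P_k,\hat P_k$ that starts at $P_{T+1}$ and stops at $P_1$.

- From $P_{k+1}$, it *jumps* to $\tilde P_k$ with probability $p_k$, and otherwise moves to $P_k$.
- From $\hat P_k$, it *jumps* to $P_{j_k}$ with probability $\hat p_k$, and otherwise moves to $P_k$.

Put $E(P)=aP'(a)/P(a)$. Differentiating (3) gives
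$$E(P_{k+1})=(1-p_k)E(P_k)+p_k(1+E(\tilde P_k)),$$
and the analogous identity for $\hat P_k$. Thus $au'(a)$ is the expected number of jumps.

Assign level $k$ to both $P_{k+1}$ and $\hat P_k$, and let $\pi_k$ and $\hat\pi_k$ be the probabilities of visiting them. Every move lowers the level, because a midpoint is read only when $m_k<k$. Hence $\pi_k+\hat\pi_k\le1$. With $q_k=\pi_kp_k$, $\hat q_k=\hat\pi_k\hat p_k$, and $H=a^2J(a)$, we obtain
$$H=\sum_k(\delta_k-p_k)+\sum_k(p_k-q_k-\hat q_k). \tag{4}$$
Every summand is nonnegative. In particular, $\sum_kp_k^2\le2H$.

Give level $k$ the weight $\delta_k$. Equation (4) also implies $H\ge\sum_k\delta_k(1-\pi_k-\hat\pi_k)$, which is the expected total weight of the skipped levels. A jump from $\hat P_k$ skips weight at least $d_k$. A jump from $P_{k+1}$ skips weight $c_k$, where $c_k=d_k$ if $\tilde P_k=P_{m_k}$, and $c_k=d_k-\delta_{m_k}$ otherwise. Therefore
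$$\sum_k(q_kc_k+\hat q_kd_k)\le H. \tag{5}$$

Let $K_l$ be the set of steps that read $\hat P_l$, so that $\hat\pi_l=\sum_{k\in K_l}q_k$. For $k\in K_l$, the jump from $P_{k+1}$ skips all earlier members of $K_l$. Their values of $q$ thus sum to at most $c_k$. Expanding the squares gives
$$\sum_l\hat\pi_l^2\le\sum_kp_k^2+2\sum_kq_kc_k\le4H.$$
Using (5), the bound $\min\{1,\delta_l\}\le2p_l$, and the Cauchy–Schwarz inequality, we get
$$\sum_k(q_k+\hat q_k)\min\{1,d_k\}\le H+2\sum_l\hat\pi_lp_l\le7H.$$
Adding (4) proves $\Lambda\le8H$.

For the degree bound, expand (3) as a sum over paths of the walk. Each path contributes a monomial whose degree is its number of jumps. The levels of the jumps from unhatted states form a chain, so there are at most $N$ of them. A hatted state is entered only by such a jump, so there are at most $N$ other jumps. ∎

The quantity $J(a)$ now controls three different features of $u$.

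**Lemma 4.** *Let $u\in\mathcal U_N$ and $a>0$. Then $J(a)\ge0$, and*
$$u(s)\le u(a)+32|s|^3J(a)/a\qquad\text{if }\operatorname{Re}s=a, \tag{6}$$
$$g(a)-g(b)\le16\,b\,J(a)\qquad\text{if }b\ge a, \tag{7}$$
$$u(a)\le2\eta N+16a^2J(a)/\eta\qquad\text{if }0<\eta\le1. \tag{8}$$

*Proof.* All claims are preserved by convex combinations, so let $u=\log|P_{T+1}|$. Lemma 3 gives $J\ge0$. Put $\xi=s/a$ and $Q_k=P_k(s)/P_k(a)$, and define $\hat Q_k$ and $\tilde Q_k$ in the same way. Then
$$Q_{k+1}=(1-p_k)Q_k+p_k\xi\tilde Q_k,\qquad \hat Q_k=(1-\hat p_k)Q_k+\hat p_k\xi Q_{j_k}. \tag{9}$$

*Proof of (6).* Here $\operatorname{Re}\xi=1$. With $M_k=\max_{l\le k}|Q_l|$, equation (9) gives
$$|\hat Q_l|\le|\xi|M_l,\qquad|\hat Q_l-Q_l|\le2|\xi|\delta_lM_l,\qquad|Q_{l+1}-Q_l|\le2|\xi|^2\delta_lM_l.$$
It follows that $|\tilde Q_k-Q_k|\le4|\xi|^2\min\{1,d_k\}M_k$. Now write
$$Q_{k+1}=(1+p_k(\xi-1))Q_k+p_k\xi(\tilde Q_k-Q_k).$$
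Since $\xi-1$ is imaginary,
$$M_{k+1}\le M_k\big(1+\tfrac12|\xi|^2p_k^2+4|\xi|^3p_k\min\{1,d_k\}\big).$$
Thus $u(s)-u(a)\le\log M_{T+1}\le4|\xi|^3\Lambda$, and Lemma 3 gives (6).

*Proof of (7).* Take $s=b$, so that $\xi\ge1$ and all terms in (9) are nonnegative. Define
$$S_1=1,\qquad S_{k+1}=S_k\big(1-p_k+\xi p_ke^{-\xi d_k}\big).$$
Then $S_{k+1}\le e^{(\xi-1)\delta_k}S_k$, so $S_{m_k}\ge e^{-(\xi-1)d_k}S_k$. Since $\hat Q_l\ge e^{-\delta_l}Q_l$, we also have $\tilde Q_k\ge e^{-d_k}Q_{m_k}$. Induction in (9) now gives $Q_k\ge S_k$. Hence
$$u(b)\ge\sum_k\log\frac{e^{\delta_k}S_{k+1}}{S_k}\ge\sum_k\log\big(1+\xi p_ke^{-\xi d_k}\big).$$
Use $\log(1+t)\ge t-t^2/2$ and $1-e^{-\xi d}\le\xi\min\{1,d\}$ to obtain
$$u(b)\ge\sum_k\big(\xi p_k-\xi^2p_k\min\{1,d_k\}-\tfrac12\xi^2p_k^2\big)\ge\xi u(a)-2\xi^2\Lambda.$$
Divide by $b$ and apply Lemma 3.

*Proof of (8).* Group the steps by the length of the longest chain ending at them. There are at most $N$ groups, and two steps $l<k$ in the same group satisfy $m_k\le l$.

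In each group, consider the steps with $d_k\le\eta$. If $k$ is the last of them, the others have total weight at most $d_k\le\eta$, and $k$ itself satisfies $p_k\le\eta+p_k^2/(2\eta)$. Every step with $d_k>\eta$ satisfies $p_k\le p_k\min\{1,d_k\}/\eta$. Summing gives $\sum_kp_k\le2\eta N+\Lambda/\eta$. Thus $u(a)=\sum_k\delta_k\le2\eta N+2\Lambda/\eta$, and Lemma 3 gives (8). ∎

We next pass from the positive axis to a *bounded* part of the imaginary axis. The restriction to a bounded part is what will keep the hard instance smooth.

**Lemma 5.** *There is a universal constant $C_1\ge1$ such that every $u\in\mathcal U_N$ satisfies*
$$\int_1^2J(a)\,da\le C_1\beta,\qquad\text{where }\beta=\max_{|\omega|\le2}u(\mathrm i\omega)\ge0.$$

*Proof.* Let $\varepsilon\in(0,1/2]$ be a constant to be fixed in Step 3. Put
$$r=\sqrt{1-\varepsilon^2},\qquad w(s)=u(s)-\beta-g(r)\operatorname{Re}s,\qquad I=\int_0^2a^3J(a)\,da.$$
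The function $w$ is subharmonic, and $w\le0$ on $\mathrm i[-2,2]$. We write $s=a+\mathrm i\omega$.

*Step 1: an interior bound.* On the disc $|s|\le2$, let $v=\max\{w,0\}$ for $a\ge0$ and $v=0$ for $a<0$. This function is continuous and subharmonic; at points of the imaginary axis, the sub-mean inequality holds because $v$ vanishes there. By (6),
$$v(a+\mathrm i\omega)\le a\int_a^2J+256J(a)/a\qquad(a>0).$$
Multiplying by $a^4$ and integrating gives $\iint a^4v=O(I)$. On the right half-disc, Hölder's inequality gives
$$\iint v^{1/6}\le\Big(\iint a^4v\Big)^{1/6}\Big(\iint a^{-4/5}\Big)^{5/6}=O(I^{1/6}).$$

We now use the Hardy–Littlewood sub-mean inequality for small exponents (see [17]), whose proof is short. Let $M=\max_{|s|\le2}(2-|s|)^{12}v(s)$, and suppose $M>0$. Choose a maximizer $s_0$ and put $\rho=(2-|s_0|)/2$. On the disc of radius $\rho$ about $s_0$, we have $v\le M\rho^{-12}$. Hence
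$$M(2\rho)^{-12}=v(s_0)\le\frac{(M\rho^{-12})^{5/6}}{\pi\rho^2}\iint v^{1/6}.$$
The powers of $\rho$ cancel, so $M=O(I)$. Therefore
$$w(s)\le C_2I\qquad\text{for }|s|\le1,\ a\ge0, \tag{10}$$
with a universal constant $C_2$ that does not depend on $\varepsilon$.

*Step 2: a boundary integral.* We use a shifted quadrant version of Carleman's formula [18]. Let
$$\Omega=\{a>0,\ \omega>0,\ |s+\mathrm i\varepsilon|<1\},\qquad\varphi(s)=a(\omega+\varepsilon)\big(|s+\mathrm i\varepsilon|^{-4}-1\big).$$
The domain $\Omega$ lies in the unit disc. The function $\varphi$ equals $-\frac12\operatorname{Im}\big((s+\mathrm i\varepsilon)^{-2}+(s+\mathrm i\varepsilon)^2\big)$, so it is harmonic. It is nonnegative on $\Omega$ and vanishes on the imaginary side and on the arc. On the real side $[0,r]$, the normal derivative of $w$ vanishes by symmetry.

Let $\partial$ denote the inward normal derivative. Green's identity gives
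$$\oint_{\partial\Omega}w\,\partial\varphi=\iint_\Omega\varphi\,\Delta w\ge0. \tag{11}$$
A logarithmic singularity of $w$ on the boundary can only lie on a side where $\varphi=0$. Indenting the contour shows that it contributes no extra term.

On the imaginary side, $w\le0\le\partial\varphi$. On the arc $s+\mathrm i\varepsilon=e^{\mathrm i\vartheta}$, we have $\partial\varphi=2\sin2\vartheta$, so by (10) the arc contributes at most $2C_2I$. On the real side,
$$w(a)=a\int_a^rJ-\beta,\qquad\partial\varphi(a)=\frac{a(a^2-3\varepsilon^2)}{(a^2+\varepsilon^2)^3}-a.$$
With $W(b)=b^3/(b^2+\varepsilon^2)^2$, direct integration gives
$$\int_0^ba\,\partial\varphi(a)\,da=-W(b)-\frac{b^3}3,\qquad-\int_0^r\partial\varphi(a)\,da=\frac1{2\varepsilon^2}+1-\frac{3\varepsilon^2}2\le\frac1{\varepsilon^2}.$$
Substituting into (11) and exchanging the order of integration yields
$$\int_0^rJW\le2C_2I+\beta/\varepsilon^2. \tag{12}$$

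*Step 3: absorbing $I$.* Note that $\sqrt\varepsilon\le r$, and set
$$X=\int_0^{\sqrt\varepsilon}JW,\qquad Y=\int_{\sqrt\varepsilon}^2J.$$
For $a\le\sqrt\varepsilon$, inequality (7) gives $Y\le g(a)-g(2)\le32J(a)$. For $a\ge\varepsilon$, we have $W(a)\ge1/(4a)$. Integrating over $[\varepsilon,\sqrt\varepsilon]$ gives
$$X\ge Y\log(1/\varepsilon)/256. \tag{13}$$
Moreover, $a^3\le4\varepsilon^2W(a)$ for $a\le\sqrt\varepsilon$. Thus
$$I\le4\varepsilon^2X+8Y\le\Big(4\varepsilon^2+\frac{2048}{\log(1/\varepsilon)}\Big)X.$$
Fix $\varepsilon$ so that the factor in parentheses is at most $1/(4C_2)$. Then (12) gives $X\le2\beta/\varepsilon^2$. The lemma follows from (13) and $\int_1^2J\le Y$. ∎

**Lemma 6.** *If $u\in\mathcal U_N$ and $0<\nu\le1/(160C_1)$, then*
$$\max_{|\omega|\le4}u(-\nu+\mathrm i\omega)\ge-1600\,C_1\nu^2N.$$

*Proof.* Denote the maximum by $-\gamma$. We may assume $\gamma>0$. Consider the half-disc $|s+\nu|<4$, $\operatorname{Re}s>-\nu$. On its diameter, $u\le-\gamma$. On its arc, $u\le u(5)\le5u(1)$, since $g$ is nonincreasing. At a point $\mathrm i\omega$ with $|\omega|\le2$, the harmonic measure of the arc is
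$$\frac2\pi\Big(\arctan\frac\nu{4-\omega}+\arctan\frac\nu{4+\omega}\Big)\le\frac\nu2.$$
The maximum principle therefore gives $2\beta+\gamma\le5\nu u(1)$.

By Lemma 5, some $a\in[1,2]$ has $J(a)\le C_1\beta$. Apply (8) at this point with $\eta=160C_1\nu$. Since $u(1)\le u(a)$,
$$2\beta+\gamma\le5\nu\big(2\eta N+64C_1\beta/\eta\big)=1600\,C_1\nu^2N+2\beta.$$
Cancel $2\beta$. ∎

We can now state and prove the main result.

**Theorem 2.** *There are universal constants $C$ and $\kappa_0$ with the following property. Let $\kappa=L/\mu\ge\kappa_0$, $N\ge1$, $R>0$, and $n=2N+1$. There are a quadratic*
$$f(x,y)=\tfrac\mu2\|x\|^2+\sum_{l=1}^n\omega_lx^{(l)}y^{(l)}-\tfrac\mu2\|y\|^2,\qquad|\omega_l|\le L/2, \tag{14}$$
*satisfying Assumptions 1 and 2, and a point $z_1$ with $\|z_1-z^*\|=R$, such that every iterate and midpoint $z$ of every forward run from $z_1$ of depth at most $N$ satisfies*
$$\|z-z^*\|\ge e^{-CN/\kappa^2}R.$$

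*Proof.* Take $\kappa_0=1280C_1$. Rescale $s$ by $L/8$ and apply Lemma 6 with $\nu=8/\kappa$. For a universal $C$, every $u\in\mathcal U_N$ then has maximum at least $-\Gamma=-CN/\kappa^2$ on the segment $\Sigma=-\mu+\mathrm i[-L/2,L/2]$.

Fix finitely many polynomials $P^{(l)}\in\mathcal P_N$ and a number $\epsilon>0$. Consider the game in which one player chooses convex weights $\lambda_l$, the other chooses a probability measure $\sigma$ on $\Sigma$, and the payoff is
$$\sum_l\lambda_l\int\log\big(|P^{(l)}|^2+\epsilon\big)\,d\sigma.$$
The integrands are continuous. For every $\lambda$, some point mass achieves a payoff of at least $-2\Gamma$. By the minimax theorem, a single $\sigma$ achieves this for all $\lambda$. Jensen's inequality then gives
$$\int|P^{(l)}|^2d\sigma\ge e^{-2\Gamma}-\epsilon\qquad\text{for every }l.$$
These constraints are weakly closed, and the probability measures on $\Sigma$ form a weakly compact set. By the finite intersection property, some $\sigma$ satisfies
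$$\int|P|^2d\sigma\ge e^{-2\Gamma}\qquad\text{for all }P\in\mathcal P_N. \tag{15}$$

By Lemma 3, $|P(-\mu+\mathrm i\omega)|^2$ is a polynomial of degree at most $2N$ in $\omega^2$. Carathéodory's theorem lets us replace $\sigma$ by masses $\sigma_l\ge0$ at $2N+1$ points $s_l=-\mu+\mathrm i\omega_l$, without changing the integrals in (15).

Use these frequencies in (14). Then $z^*=0$, and $\Phi$ is $(\mu+L/2)$-Lipschitz. On the coordinate $x^{(l)}+\mathrm iy^{(l)}$, the operator $-\Phi$ is multiplication by $s_l$. Start from $x^{(l)}=R\sqrt{\sigma_l}$ and $y=0$. Every iterate or midpoint then has squared norm $R^2\sum_l\sigma_l|P(s_l)|^2$ for some $P\in\mathcal P_N$, and (15) finishes the proof. ∎

**Discussion.** The instance is fixed before the run is chosen. Theorem 2 therefore applies even to a method that knows $f$ and chooses its own delays and step-sizes. With Lemma 1, it shows that the best contraction factor of a forward run is $\exp(-\Theta(N/\kappa^2))$ for *each* delay sequence. For DEG, this confirms the suggestion in [1]: a common delay of one step already raises the complexity of EG from order $\kappa$ to the order $\kappa^2$ of GDA.

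The theorem also applies in the absence of delays. By (1), no schedule of nonnegative momentum, and no nonnegative weighting of past gradients, improves the order of GDA. A faster method of that form must use a negative coefficient.

The constants $C$ and $\kappa_0$ given by the proof are very large. The theorem requires the two players to share their coefficients, and alternating updates do escape it [9]. It does not cover projected runs, or general DEG delays with $\tau_k<\hat\tau_k$.

## V. Analysis of Delayed Extra-Gradient and Gradient Descent-Ascent for Convex-Concave Functions

The guarantees in [1] concern averaged iterates, which can be accurate even when every iterate is far from the solution. We therefore allow any output. A *rule* chooses step-sizes, delays, and a final point $\bar z$, possibly at random. It may use, without delay, the values and gradients of $f$ at all iterates and midpoints generated so far.

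Our bounds keep these points outside a ball. The next lemma hides a perturbation inside that ball.

**Lemma 7.** *Let $f_0(x,y)=\psi(\|x\|)+B(x,y)-\psi(\|y\|)$ be convex-concave with an $L_0$-Lipschitz gradient. Suppose that $\psi$ is nondecreasing with $\psi(t)=\mu t^2/2$ for $t\le R$, and that $B$ is odd in each argument and bilinear on $\mathcal Z_R$. Then there are convex-concave functions $f_\pm$ with $(L_0+\mu)$-Lipschitz gradients such that:*

1. *$f_\pm=f_0$ outside the ball $\|z\|<R/2$, and each has a stationary point in this ball;*
2. *$\mathrm{Gap}_{f_+}(z)+\mathrm{Gap}_{f_-}(z)\ge\mu R^2/300$ for every $z$.*

*Proof.* Let $r=R/2$, let $e\in\mathbb R^n$ be a unit vector, and set
$$f_\pm=f_0\pm b,\qquad b(z)=\frac{\mu r}8\langle e,x\rangle\Big(1-\frac{\|z\|^2}{r^2}\Big)_+^2.$$
The function $b$ is continuously differentiable. For $t=\|z\|/r<1$, differentiating twice gives
$$\|\nabla^2b\|\le\tfrac\mu8\big(12t(1-t^2)+8t^3\big)\le\mu.$$
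Thus $f_\pm$ are convex-concave and have the stated smoothness. Their operators satisfy $\langle\Phi_\pm(z),z\rangle=\mu r^2>0$ on the sphere $\|z\|=r$. By Brouwer's theorem, each operator has a zero inside.

Put $\rho=r/8$, and test the gap of $f_\pm$ with $y'=0$ and $x'=\mp\rho e$. The terms involving $B$ cancel when the two bounds are added, leaving
$$\mathrm{Gap}_{f_+}(z)+\mathrm{Gap}_{f_-}(z)\ge2\psi(\|x\|)+2\psi(\|y\|)-\mu\rho^2+2b(\rho e,y).$$
With $v=\min\{\|y\|,r\}$, we have
$$2\psi(\|y\|)\ge\mu v^2,\qquad2b(\rho e,y)\ge\frac{\mu r^2}{32}-\frac{\mu(\rho^2+v^2)}{16}.$$
The sum of the gaps is therefore at least $15\mu r^2/1024\ge\mu R^2/300$. ∎

**Theorem 3.** *Let $L,R>0$ and $N\ge1$. Consider any one of the following classes of runs of depth at most $N$:*

- *(a) all forward runs;*
- *(b) DGDA with in-order delays and $\alpha_k\ge0$, with or without projection onto $\mathcal Z_R$;*
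- *(c) unconstrained DGDA with the delays $\tau_k=(k-1)\bmod(\tau_{\max}+1)$.*

*There are a point $z_1\in\mathcal Z_R$ and two convex-concave functions, each satisfying Assumption 1 and having a stationary point in $\mathcal Z_R$, such that every rule for this class satisfies*
$$\mathbb E\,\mathrm{Gap}(\bar z)\ge c\,\frac{LR^2}{\sqrt N}$$
*on one of them. Here $c>0$ is universal. In case (b), one can take $n=2$ and $c=1/2400$. In case (c), one can take $n=2$, with gradients bounded by $O(LR)$ on the whole space.*

*Proof.* In each case, we give a function $f_0$ as in Lemma 7 on which every run stays in $\|z\|>R/2$. For each random seed, induction then shows that the rule produces the same run and output on $f_0$, $f_+$, and $f_-$. By Lemma 7, its expected gap is at least $\mu R^2/600$ on one of $f_\pm$.

*(a)* Use (14) with $\mu=c_0L/\sqrt N$, where $c_0\le\min\{1/4,1/\kappa_0\}$ and $e^{-Cc_0^2}>1/2$. Theorem 2 keeps every run outside the ball. The smoothness constant of $f_\pm$ is at most $L/2+2\mu\le L$.

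*(b)* Use (2) with $\omega=L/2$ and $\mu=L/(4\sqrt N)$. Lemma 2 gives $|x_k|\ge e^{-1/8}R>R/2$. The smoothness bound is the same as in (a).

*(c)* By rescaling, it suffices to treat one universal pair $(L,R)$. Fix a smooth nondecreasing function $t$ with $t(r)=r$ on $[0,1]$ and $t(r)=2$ for $r\ge3$. For $x\in\mathbb R^2$, put $S(x)=t(\|x\|)x/\|x\|$, with $S(0)=0$. With $\mu=1/\sqrt N$, define
$$B(x,y)=\langle S(x),S(y)\rangle,\qquad\psi(0)=0,\qquad\psi'(r)=\mu\min\{r,1\}+K\Big(1-\frac1{2r}\Big)_+.$$
The map $S$ is smooth and bounded, and it is homogeneous of degree zero for $\|x\|\ge3$. Hence, for a sufficiently large universal $K$, we have $\|\nabla_{xx}^2B\|\le K/(2\|x\|^2)$ when $\|x\|\ge1$. When $\|x\|<1$, this Hessian vanishes.

The Hessian of $\psi(\|x\|)$ has eigenvalues $\psi''(r)$ and $\psi'(r)/r$, where $r=\|x\|$. Both are nonnegative, and both are at least $K/(2r^2)$ for $r>1$. Thus $f_0$ is convex in $x$, and by symmetry it is concave in $y$. Its gradient and its smoothness constant are bounded by universal constants.

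On the plane $y=-\mathrm ix$, the operator $\Phi$ is multiplication by $\psi'(r)/r-\mathrm i\,t(r)^2/r^2$. Each block of $\tau_{\max}+1$ steps uses the gradient at the block's first point, so its iterates lie on one line. If that point has $|x|=r$, the distance of the line from the origin in the $x$-plane is
$$\frac{t(r)^2}{\sqrt{\psi'(r)^2+t(r)^4/r^2}}.$$
This equals $r/\sqrt{1+\mu^2}$ for $r\le1/2$. For $r>1/2$, it is at least $R:=1/(4K+36)$.

Start on the plane with $|x_1|=R$. There are at most $N$ blocks, so induction gives $|x_k|\ge R(1+1/N)^{-N/2}>R/2$. Since $R<1/2$, the function $f_0$ meets the hypotheses of Lemma 7. ∎

**Corollary 1.** *Let $T\ge\tau_{\max}\ge1$. For projected DEG on $\mathcal Z_R\subset\mathbb R^2\times\mathbb R^2$, there are constant delays bounded by $\tau_{\max}$ under which every rule with nonnegative step-sizes has worst-case expected gap at least*
$$\frac{LR^2}{3400}\sqrt{\frac{\tau_{\max}}T}.$$
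*A bound of the same order holds for unconstrained DGDA, under suitable delays bounded by $\tau_{\max}$, on functions whose gradients are globally bounded by $O(LR)$.*

*Proof.* Take $\hat\tau_k=\tau_{\max}$ and $\tau_k=\tau_{\max}-1$. By induction, $\hat z_k=z_{k+1}$ for all $k$, since both half-steps use the same gradient. Thus DEG coincides with DGDA under the constant delay $\tau_{\max}-1$. This run has depth $\lceil T/\tau_{\max}\rceil\le2T/\tau_{\max}$, and Theorem 3(b) applies. The second claim is Theorem 3(c) with $N=\lceil T/(\tau_{\max}+1)\rceil$. ∎

**Discussion.** The instances in Corollary 1 satisfy the smoothness and boundedness hypotheses of Theorems 1 and 2 of [1], respectively. The rate $\sqrt{\tau_{\max}/T}$ is therefore a property of the two algorithms, and neither tuning the nonnegative step-sizes nor changing the output can improve it. For unconstrained problems, Theorem 3(a) and Lemma 1 give the rate $\Theta(LR^2/\sqrt N)$ for every delay sequence allowed in a forward run, including the unit delay used in the divergence experiment of [1].
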